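# Non-Delegable Receipts for Bandwidth Fee Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Fassman, Kelkar, Marsh, and Wu (2026) showed that two validators who share signing keys can be paid for a transfer that never happened. They asked whether an additional primitive can make bandwidth fee mechanisms resist coalitions. We determine how much bandwidth each member of a key-sharing coalition can be forced to spend. We keep their trusted planner, charge each validator for the traffic at its own machine, and take transactions to be long compared with the security parameter and the market size.

- For every dissemination schedule, coalition, and member, the answer is given by an explicit minimum cut. No implementation of the schedule enforces more. Assuming high-rate fully homomorphic encryption and collision-resistant hashing, one implementation enforces this amount against all efficient coalitions, with arbitrarily small bandwidth overhead.
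- Under the same assumptions, we obtain a posted-price mechanism that resists validator coalitions, up to negligible gain, in thick markets whose base fee covers the rewards. With $m\ge 2k+1$ well-provisioned validators and $k$ attesters per transaction, it tolerates coalitions of size less than $1+\theta(m-1)$. Here $\theta=\frac12+\frac1{4k}$ if honest validators can check which machine a packet came from, and $\theta=\frac1{2k}$ if they cannot.
- For $k\geq2$, both thresholds are optimal to within one validator, whatever cryptography is used, among high-throughput mechanisms that leave spare capacity and whose planner sends each transaction once.

## 1 Introduction

Many blockchains disseminate transactions before ordering them. A source validator forwards each transaction to $k$ attesters, and their signatures form a proof-of-availability (PoA) certificate. Fassman, Kelkar, Marsh, and Wu [FKMW26] introduced *bandwidth fee mechanisms* (BFMs) to pay for this work. In their model a trusted planner assigns routes, and validators are rewarded according to the certificates that reach the ledger.

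Their mechanism resists deviations by any one player, but they prove that certificates cannot resist even two colluding validators. A source that holds an attester's key signs on its behalf and skips the transfer. The certificate is unchanged, and both validators save bandwidth. They leave open whether some form of non-delegable data receipt permits a restricted or approximate guarantee against coalitions.

**Why the obvious repairs fail.** Asking the attester to prove possession of the transaction does not help, because the source can answer for it. Giving the attester a short secret does not help, because the secret can be shared. No honest party sees the link between the two. A coalition can also save without skipping any delivery: an expensive source can hand one copy to a cheap partner, who sends all the other copies.

We show that traffic inside a coalition can nevertheless be certified. The resource that a member cannot cheaply share is the *other* traffic it exchanges with honest parties. We characterize exactly how far this resource goes.

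### 1.1 Our Contributions

**A physical model of delegation.** Each validator runs one machine and pays for the bits it sends and receives. Coalition members share all keys, may know every transaction in advance, and run arbitrary efficient programs. As in [FKMW26], a validator pays for receiving what an honest party sends to it. We study two networks.

- With *open origins*, any machine of the coalition can send in the name of any member.
- With *checked origins*, an honest validator accepts a transfer only from the machine of its assigned sender.

In neither network can anyone observe links inside the coalition. We use no trusted hardware, latency measurements, or slashing.

**The enforceable load is a minimum cut.** A *schedule* lists who sends data to whom, and when. It may use the two-hop routes of [FKMW26], multi-hop forwarding, or linear coding. For a coalition $\mathcal C$ and a member $i$, Section 4.3 defines a number $\Lambda(\mathcal C,i)$ by a minimum vertex cut in a graph built from the schedule.

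**Theorem 1.1 (Informal; Theorems 5.1 and 6.1).** *Fix a schedule, and let transactions be sufficiently long.*

1. *In every implementation of the schedule, $\mathcal C$ can undetectably reduce the bandwidth usage of $i$ to at most $\Lambda(\mathcal C,i)$, provided the other members have spare capacity.*
2. *Assume high-rate fully homomorphic encryption (FHE) and collision-resistant hashing. There is an implementation with arbitrarily small bandwidth overhead that ends with an audit by the planner. For every efficient coalition $\mathcal C$ and member $i$, the probability that the audit passes while $i$ uses fewer than $\Lambda(\mathcal C,i)$ units is negligible.*

The implementation does not depend on $\mathcal C$ or $i$. The planner sends each transaction once and otherwise exchanges only short messages.

**A coalition-resistant mechanism.** Following [FKMW26], a BFM is *$c$-validator incentive compatible* ($c$-VIC) if no coalition of at most $c$ validators gains by misreporting, injecting fake bids, or deviating in dissemination. Define

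$$
\theta=\begin{cases}\dfrac1{2k}&\text{with open origins},\\[2mm] \dfrac12+\dfrac1{4k}&\text{with checked origins}.\end{cases}\tag{1}
$$

Our mechanism has a public limit on each validator's workload and a parameter $M\ge 2k+1$. A market is *thick* if at least $M$ validators are willing and able to work up to the limit, and there is enough demand to occupy all $m$ validators.

**Theorem 1.2 (Informal; Theorem 7.2).** *Under the assumptions of Theorem 1.1(2), suppose the base fee covers the marginal rewards. There is a budget-feasible, individually rational, user incentive compatible BFM that is $c$-VIC in thick markets for every $c<1+\theta(M-1)$. The incentive guarantees hold against efficient strategies, up to negligible gain.*

For example, take the usual parameters $m=3t+1$ and $k=t+1$ with $t\ge2$, and let $M=m$. The mechanism resists pairs with open origins, and coalitions of up to $(m+1)/2$ validators with checked origins.

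This is consistent with the impossibility of [FKMW26], which concerns rewards determined by ordinary PoA certificates. Our rewards depend on one more signed bit, the outcome of the audit.

**Matching impossibility.** Larger coalitions profit by hosting one member on another member's machine.

**Theorem 1.3 (Informal; Theorem 5.2).** *Let $k\ge2$ and $2+\theta(m-2)<c\le m$. Consider a mechanism, with any cryptography, whose planner sends each transaction once and whose attesters receive it in full. Suppose costs are linear and equal except for one much cheaper validator, and capacities are at least twice the largest honest load. Then some coalition of $c$ validators gains an amount that grows linearly with the throughput.*

For $M=m$, at most one integer lies between the two bounds. Some restriction on the market is also needed. Even with perfectly enforced dissemination, no non-trivial BFM is exactly 2-VIC at all profiles (Proposition 5.3).

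### 1.2 Additional Related Work and Future Directions

**Fee mechanisms.** The incentive notions for BFMs descend from transaction fee mechanisms [Rou21, CS23, SCW23]. Our thickness condition resembles the assumption of Wu, Shi, and Chung [WSC24] that enough honest users are present. We take the posted prices, the priority rule, and the argument against fake bids from [FKMW26]. Proposition 5.3 adapts Schummer's argument on bribes [Sch00].

**Proofs of communication.** Golle, Jarecki, and Mironov [GJM02] introduced communication-enforcing signatures, in which the signer is assumed to keep its key. Bandwidth puzzles [RSSZ09] rely on deadlines and bounds on computing power. Communication bounds between colluding provers also appear in isolated proofs of knowledge [DNW08] and position-based cryptography [BDFP17].

The closest construction is CAPnet [AKBC19]. A client must evaluate a joint function of separately encrypted chunks from several caches before it learns their keys. We use the same starting idea. CAPnet aims to enforce a chosen fraction of one client's download, and its analysis covers a conjecturally optimal class of attacks. We cover all efficient attacks, account for sending as well as receiving, and find the optimum for every schedule. CAPnet is far cheaper computationally.

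**Techniques.** Switching to an indistinguishable mode chosen for the proof is familiar from lossy functions [PW08], somewhere statistically binding hashing [HW15], and incompressible encodings [MW20]. Our cut is a variant of trek separation, which Sullivant, Talaska, and Draisma [STD10] introduced for Gaussian graphical models. We use their doubled graph, together with the determinant argument of algebraic network coding [KM03]. The communication bound extends the classical analysis of the inner product [CG88].

**Future directions.** Our construction is a feasibility result. Validators compute homomorphically on their traffic, and the planner repeats that computation. One faulty validator can void the rewards of a round, so a fault-tolerant audit is a natural next step. The audit certifies bandwidth spent, and says nothing about where data is later stored. We do not address coalitions that include users.

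## 2 Technical Overview

### 2.1 Certifying a Transfer with Other Traffic

Suppose a source $s$ colludes with its attester $a$. The planner has sent a string $x$ to $s$, and an honest validator has sent another string $y$ to $a$. Both are masked with pseudorandom pads whose seeds will be released later.

Ask $a$ for the inner product of $x$ and $y$. An honest $a$ has both strings, so it only has to send a short answer. If $s$ skipped the transfer, the strings sit on different machines. Computing their inner product then takes essentially as much communication as the skipped transfer. Sharing keys is of no use.

### 2.2 Preventing the Shifting of Work

Such receipts are not enough. If $s$ sends the same string $k$ times, a partner holding one copy can produce the rest. We would like each outgoing message to depend on everything its sender has received. Yet it must still decode to a single transaction.

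We resolve this by hiding what each message depends on. The planner gives the sender encrypted coefficients, and the sender homomorphically forms the corresponding combination of its incoming messages. The real coefficients simply select the assigned transaction. The real receipts are encryptions of zero.

The coalition cannot tell these coefficients from any others, and the audit compares ciphertexts without decrypting them. In the proof we may therefore substitute a network code designed against one coalition and one member. Under that code, passing the audit solves a two-party communication problem whose complexity is the minimum cut.

### 2.3 Where the Thresholds Come From

Call traffic *anchored* at $i$ if honest parties force it through $i$'s machine. A partner can run $i$'s program while $i$ merely relays its anchored traffic. This costs $i$ twice the anchored amount. Hence the full load can be enforced only if at least half of it is anchored.

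Under balanced routing, a validator handles $2k+1$ units per transaction it sources. Suppose a fraction $\rho$ of the other validators are its partners. It has $1+k(1-\rho)$ anchored units with open origins, and $1+2k(1-\rho)$ with checked origins. In both cases, half of the load is anchored exactly when $\rho\le\theta$. We show that, for $\rho<\theta$, a round-robin schedule admits no better attack.

## 3 Background and Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$ and $q=2k+1$. The security parameter is $\lambda$. The number of validators and all mechanism parameters are fixed as $\lambda$ grows. *Efficient* means computable by polynomial-size circuits.

### 3.1 Bandwidth Fee Mechanisms

We recall the model of [FKMW26]. Validator $i$ has a private integer capacity $\mathsf{cap}_i^*$ and cost function $c_i^*g_i(\cdot)$. The scalar $c_i^*>0$ is private. The function $g_i$ is public and strictly increasing, with $g_i(0)=0$. Each user has a private value for finalizing one transaction.

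Given reports and bids, the planner assigns some transactions a *route*, consisting of a source and $k$ other validators as attesters. A route costs its source $k+1$ units of bandwidth and each attester one unit. A validator's utility is its reward minus its true cost and any payments for fake bids. Its utility is $-\infty$ if it exceeds its capacity. A coalition maximizes the sum of its members' utilities.

Honest executions must be *budget feasible*: rewards do not exceed payments. They must also be *individually rational*: only finalized transactions pay, none pays more than its bid, and each validator's work is within its reported capacity and covered by its expected reward. A BFM is *user incentive compatible* (UIC) if no user gains by misreporting or adding fake bids. It is *non-trivial* if it sometimes routes a transaction. All incentive notions are ex post, with the other players honest.

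### 3.2 Cryptographic Tools

**Assumption 3.1.** There is a collision-resistant hash function $\mathsf H$. For every constant $\delta>0$, there are a semantically secure FHE scheme $(\mathsf{Gen},\mathsf{Enc},\mathsf{Eval},\mathsf{Dec})$ and a polynomial $p$ with the following property. For every polynomial-size circuit $\Phi$ with $N$ output bits and every input $a$, the ciphertext

$$\mathsf{Eval}(pk,\Phi,\mathsf{Enc}(pk,a))$$

has at most $(1+\delta)N+p(\lambda)$ bits, and decrypts to $\Phi(a)$ except with negligible probability.

Such schemes are constructed from learning with errors in [GH19, BDGM19], with the usual circular-security assumption for unbounded depth. We take $\mathsf{Eval}$ to be deterministic, deriving any coins from a seed in $pk$. We also use a pseudorandom generator $G$, whose existence follows from the assumption.

### 3.3 A Quadratic Form

Let $\mathbb F$ be the field with $2^\lambda$ elements. A transaction has $L=n\lambda$ bits, where $n$ is even and polynomial in $\lambda$. We view it as a vector in $\mathbb F^n$. Define

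$$Q(z)=\sum_{l=1}^{n/2}z_l\,z_{n/2+l}.$$

Then $Q(x+y)=Q(x)+Q(y)+\langle x,y\rangle$, where $\langle x,y\rangle=\sum_{l\le n/2}(x_ly_{n/2+l}+y_lx_{n/2+l})$ is a nondegenerate bilinear form.

## 4 Models and Definitions

### 4.1 Machines and Coalitions

Each validator has one machine. Execution proceeds in steps, and machines exchange packets over private channels. A packet's size includes a header that identifies its endpoints, length, and position in the execution. Thus timing and addressing carry no free information. Forwarding a packet does not change its size.

The *volume* of a machine is the number of bits it sends and receives, divided by $L$. Its *usage*, which enters the cost function and the capacity constraint, is its volume rounded to the nearest integer. This makes precise the convention of [FKMW26] that transactions cost one unit and signatures cost nothing.

The machines of a coalition begin with arbitrary common state of polynomial size. This may include all members' keys and all transactions. They may exchange any number of packets within a step, and these packets count toward their volumes. A packet that an honest party addresses to $i$ arrives at $i$'s machine. Packets sent to honest parties follow one of the two origin rules of Section 1.1.

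### 4.2 Schedules

**Definition 4.1 (Schedule).** A *schedule* is a finite set $E$ of *transfers*. Each has a sender (the planner or a validator), a different receiving validator, and a step. We call $e'$ a *predecessor* of $e$, written $e'\prec e$, if the sender of $e$ receives $e'$ at an earlier step. The payload of a planner transfer is a transaction. The payload of any other transfer is a prescribed $\mathbb F$-linear combination of its predecessors' payloads. The *load* $\beta_i$ is the number of transfers that $i$ sends or receives.

**Definition 4.2 (Implementation).** Let $0<\delta\le 1/(8|E|+8)$. A protocol *implements $E$ with overhead $\delta$* if, in honest executions:

- each transfer is a packet of between $L$ and $(1+\delta)L$ bits, computed from its sender's state at the start of its step;
- all other packets, called *short*, total at most $\delta L$ bits;
- each receiver eventually learns its payloads, except with negligible probability.

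In an honest execution, validator $i$ therefore has usage exactly $\beta_i$. The short packets may carry any interactive proofs or challenges.

### 4.3 The Enforceable Load

Fix a coalition $\mathcal C$ with $|\mathcal C|\ge2$ and a member $i$. We call $i$'s machine *Alice*, and the other members' machines together *Bob*.

An *input* is a transfer from outside $\mathcal C$, possibly from the planner, to a member. Let $X$ be the inputs received by $i$, and $Y$ the other inputs. An *output* is a transfer from a member to a non-member. We split the outputs into two sets.

- With checked origins, $O_A$ contains the outputs sent by $i$, and $O_B$ contains the rest.
- With open origins, $O_A=\emptyset$, and $O_B$ contains all outputs.

The transfers in $X\cup O_A$ are *anchored*.

The *delegation graph* has two vertices $e^A,e^B$ for each transfer $e$ with an endpoint in $\mathcal C$. It has the following arcs:

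- $f^A\to e^A$ and $e^B\to f^B$, whenever $f\prec e$ and $e$ is sent by a member;
- a *bridge* $e^A\to f^B$, whenever $e$ and $f$ are received by the same member (possibly $e=f$).

Its *start vertices* are $X^A\cup O_A^B$, and its *end vertices* are $O_B^A\cup Y^B$. Superscripts indicate the copy.

**Definition 4.3 (Enforceable load).** Let $\kappa$ be the least number of vertices that meet every path from a start vertex to an end vertex. Start and end vertices may be among them. Set

$$\Lambda(\mathcal C,i)=|X|+|O_A|+\kappa.$$

One such cut takes $e^A$ for every unanchored $e$ sent by $i$, and $e^B$ for every unanchored $e$ received by $i$. Another takes all start vertices. Hence

$$\Lambda(\mathcal C,i)\le\min\{\beta_i,\ 2(|X|+|O_A|)\}.\tag{2}$$

## 5 Limits of Coalition Resilience

### 5.1 No Implementation Enforces More than the Cut

**Theorem 5.1.** *Fix an implementation of $E$, a coalition $\mathcal C$ with $|\mathcal C|\geq2$, and $i\in\mathcal C$. If the other members have enough capacity, the coalition has a strategy under which $i$ has usage at most $\Lambda(\mathcal C,i)$ and the honest parties' joint view is exactly as in an honest execution.*

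*Proof.* Take a minimum cut. Let $D_A$ and $D_B$ be the transfers whose $A$-copy and $B$-copy, respectively, lie in it. Let $P_A$ be the set of transfers $e$ such that some path from $X^A$ to $e^A$ avoids the cut. Let $P_B$ be the set of $e$ such that some path from $e^B$ to $Y^B$ avoids it. Since the cut meets every start-to-end path:

1. $P_A\cap O_B=\emptyset$ and $P_B\cap O_A=\emptyset$;
2. no member receives both a transfer in $P_A$ and a transfer in $P_B$.

Bob gathers his data on one of his machines. Alice and Bob agree on all members' coins in advance, and share all short packets. Each of them runs every member's honest program for as long as they know everything that member has received.

We show by induction on steps that Bob can learn every transfer outside $P_A$, and Alice every transfer outside $P_B$. The only transfers passed between them are those in $D_A$, from Alice to Bob, and those in $D_B$, from Bob to Alice.

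Let $e\notin P_A$. If $e\in Y$, Bob receives it. If $e\in X$, then $e\in D_A$ and Alice passes it on. Otherwise $e$ is sent by a member. If no predecessor of $e$ lies in $P_A$, Bob computes $e$. If some predecessor does, then $e\in D_A$. By (2) no predecessor lies in $P_B$, so Alice computes $e$ and passes it on. The case $e\notin P_B$ is symmetric.

By item 2, each member's program is run to completion by at least one side, so all short packets can be produced. By item 1, Alice can send $O_A$ and Bob can send $O_B$. Alice handles at most $\Lambda=\Lambda(\mathcal C,i)\le|E|$ long packets, and each short packet at most twice. Her volume is at most $(1+\delta)\Lambda+2\delta<\Lambda+\frac12$. ∎

### 5.2 Impossibility against Large Coalitions

The next result allows arbitrary randomized and adaptive protocols. In an honest execution, let $N_{\rm val}$ be the total size of the packets between validators, divided by $L$. Let $N_{\rm pl}$ be the same quantity for packets between validators and all other parties.

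**Theorem 5.2.** *Let $k\ge2$ and $2+\theta(m-2)<c\le m$. Put $\rho=(c-2)/(m-2)$ and*

$$\eta=\begin{cases}\min\{1,2\rho\}-1/k&\text{with open origins},\\ \min\{1,4\rho-2\}-1/k&\text{with checked origins},\end{cases}$$

*so that $\eta>0$. Consider any mechanism at a profile where $g_i(x)=x$ for all $i$, $c_i^*=c_0$ for $i<m$, and $c_m^*\le\eta c_0/6$. Suppose that in honest executions no volume exceeds half of the smallest capacity, and that $\mathbb E N_{\rm pl}\le \mathbb E N_{\rm val}/k+1$. Then some coalition of $c$ validators can gain at least*

$$c_0\left(\frac{\eta\,\mathbb EN_{\rm val}}{2m}-2\right).$$

*Proof.* For each $i<m$, form a coalition from $i$, $m$, and $c-2$ other validators chosen uniformly. Machine $m$ runs $i$'s program in addition to its own. Members address their packets for $i$ to machine $m$. Machine $i$ relays the packets it receives from non-members. With checked origins, it also relays the packets that $i$ sends to non-members.

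Honest parties see no change, so rewards are unchanged. The volume of $m$ grows by at most the honest volume of $i$, and the volume of $i$ at most doubles. The other volumes are unchanged. No capacity is exceeded.

Let $\sigma_i$ be the decrease in $i$'s volume. Let $\mathrm{in}_j$ and $\mathrm{out}_j$ be the honest volumes that $j$ receives from and sends to validators, and let $p_j$ be its remaining volume. Put $N_0=\mathrm{in}_m+\mathrm{out}_m$ and $N_1=N_{\rm val}-N_0$.

With open origins, let $a_i$ be the honest volume that $i$ receives from members. Its new volume is at most $2(p_i+\mathrm{in}_i-a_i)$, so

$$\sigma_i\ge \mathrm{out}_i-\mathrm{in}_i+2a_i-p_i.$$

We have $\sum_{i<m}(\mathrm{out}_i-\mathrm{in}_i)=\mathrm{in}_m-\mathrm{out}_m$. Averaged over the choice of coalitions, $\sum_{i<m}a_i$ equals $\mathrm{out}_m+\rho N_1$. Thus the average of $\sum_{i<m}\sigma_i$ is at least $N_0+2\rho N_1-N_{\rm pl}$.

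With checked origins, $\sigma_i$ is $i$'s honest volume with members minus its honest volume with non-members. The average of $\sum_{i<m}\sigma_i$ is therefore at least $N_0+2(2\rho-1)N_1-N_{\rm pl}$.

In both cases, $\mathbb E\sum_{i<m}\sigma_i\ge\eta\,\mathbb EN_{\rm val}-1$. The honest volumes sum to $2N_{\rm val}+N_{\rm pl}$, whose expectation is at most $3\mathbb EN_{\rm val}+1$. Rounding alters each difference of volumes by at most one. So the expected gains of the $m-1$ coalitions sum to at least

$$c_0(\eta\,\mathbb EN_{\rm val}-m)-\frac{\eta c_0}{6}(3\mathbb EN_{\rm val}+m)\ \ge\ c_0\left(\frac{\eta\,\mathbb EN_{\rm val}}2-2m\right).$$

If this is positive, averaging gives the required coalition. Otherwise the claim is trivial. ∎

Suppose the planner sends each of $N$ transactions once, with at most one unit of overhead in total, and each transaction reaches $k$ attesters in full. Then $N_{\rm pl}\le N+1$ and $N_{\rm val}\ge kN$, so the hypothesis on $N_{\rm pl}$ holds. At these profiles $c$-VIC forces $\mathbb EN\le 4m/(\eta k)$, however large the demand.

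### 5.3 Impossibility in Unrestricted Markets

**Proposition 5.3.** *Even if validators must disseminate honestly, no non-trivial BFM is exactly 2-VIC at all profiles.*

*Proof.* Fix the capacities and bids. As functions of the reported costs, let $x_i=\mathbb E\,g_i(\beta_i)$, and let $u_i$ be the truthful expected utility of $i$.

Vary the cost of $i$ between two values $s<s'$. By 1-VIC, $x_i(s)\ge x_i(s')$, and the losses of the two types from reporting each other's cost are nonnegative. These losses sum to $(s'-s)(x_i(s)-x_i(s'))$. By 2-VIC, another validator $j$ cannot gain more than $i$ loses. Hence

$$|u_j(s)-u_j(s')|\le(s'-s)\bigl(x_i(s)-x_i(s')\bigr).$$

Splitting $[s,s']$ into $N$ equal parts and summing divides the right side by $N$. So $u_j$ does not depend on any other validator's cost.

Now let all costs other than $j$'s tend to infinity. Every route uses a validator other than $j$, and total rewards are at most the sum of the bids. By individual rationality, the probability of routing anything tends to zero. So do the expected payments and $j$'s expected reward. Thus $u_j=0$ at all profiles.

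Finally, 1-VIC gives $u_j(c_j/2)\ge u_j(c_j)+(c_j/2)\,x_j(c_j)$. Hence $x_j=0$ everywhere, and the BFM is trivial. ∎

## 6 Non-Delegable Receipts

### 6.1 The Protocol

Fix a schedule $E$ and an overhead $\delta$, and use Assumption 3.1 with $\delta/2$. Pad evaluated ciphertexts of $L$-bit values to a common length $\ell\ge L$.

A *key* $K$ is either a pair $(sk,s)$ or the symbol $\mathsf{raw}$. For an $\ell$-bit string $w$, define

$$\mathsf{open}(w;(sk,s))=\mathsf{Dec}(sk,w\oplus G(s)),\qquad \mathsf{open}(w;\mathsf{raw})=\text{the first $L$ bits of }w.$$

An *instruction* is a list of keys $K$ and coefficients $\gamma\in\mathbb F$, encoded at a fixed length independent of $L$. For a transfer $e$ sent by a validator, and for a validator $j$, define two circuits that take an instruction as input:

$$\Phi_e[w](K,\gamma)=\sum_{f\prec e}\gamma_{f,e}\,\mathsf{open}(w_f;K_f),$$

$$\Psi_j[w](K,\gamma)=\sum_{u=1}^{|E|}Q\Bigl(\sum_{f\text{ received by }j}\gamma_{f,u}\,\mathsf{open}(w_f;K_f)\Bigr).$$

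The received strings $w_f$ are hard-wired. The *blank* instruction has all keys $\mathsf{raw}$ and all coefficients zero.

> **Audited Dissemination**
>
> **Setup.** Once the transactions are fixed, the planner samples an FHE key pair $(pk_e,sk_e)$ and a seed $s_e$ for each transfer. It sets $K_e=(sk_e,s_e)$. If a validator sends $e$, that validator gets $pk_e$, $s_e$, and $I_e=\mathsf{Enc}(pk_e,a_e)$. The instruction $a_e$ contains the keys $K_f$ for $f\prec e$ and the coefficients prescribed by the schedule. Each validator $j$ also gets a fresh public key $pk_j$ and an encryption $I_j$ of the blank instruction under it.
>
> **Transfers.** For a planner transfer $e$, the planner forms an $\ell$-bit encryption of the transaction under $pk_e$ by evaluating a constant circuit. It sends this ciphertext masked by $G(s_e)$. For any other transfer, the sender transmits
> $$w_e=\mathsf{Eval}(pk_e,\Phi_e[w],I_e)\oplus G(s_e).$$
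> A missing transfer is treated as the zero string and reported as missing.
>
> **Audit.** Each validator $j$ sends the planner $\mathsf H(w_f)$ for every transfer $f$ it received, and its *receipt* $\mathsf{Eval}(pk_j,\Psi_j[w],I_j)$. The planner locally runs the honest execution, whose messages we call the *reference values*. The audit passes if every hash and receipt matches. The planner posts the signed outcome.
>
> **Release.** The planner sends each $K_e$ to the receiver of $e$, who recovers the payload as $\mathsf{open}(w_e;K_e)$.

In a BFM, an attester then checks the transaction against its hash in the planner's assignment and signs as usual. PoA certificates keep their meaning.

**Theorem 6.1.** *Under Assumption 3.1, if $L$ is a sufficiently large polynomial in $\lambda$, Audited Dissemination implements $E$ with overhead $\delta$, and honest executions pass the audit. For every efficient coalition $\mathcal C$ with $|\mathcal C|\ge2$ and every $i\in\mathcal C$,*

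$$\Pr\bigl[\text{the audit passes and machine $i$ handles at most }\Lambda(\mathcal C,i)L-4\lambda\text{ bits}\bigr]$$

*is negligible. In particular, except with negligible probability, a passing audit implies that $i$ has usage at least $\Lambda(\mathcal C,i)$.*

The proof uses a network code that attains the cut and a communication lower bound for that code.

### 6.2 A Code that Attains the Cut

Fix $\mathcal C$ and $i$. A *code* consists of a set $U$ of *probes*, each located at a member, together with coefficients $\gamma$. Given values $z_e\in\mathbb F^n$ on the inputs, it defines

$$z_e=\sum_{f\prec e}\gamma_{f,e}z_f\quad(e\text{ sent by a member}),\qquad z_u=\sum_{f\text{ received by }j}\gamma_{f,u}z_f\quad(u\text{ located at }j).$$

Every value is then a linear combination of the input values, with scalar coefficients.

**Lemma 6.2.** *For large $\lambda$, there are a code with $|U|\le|E|$ and sets $X'\subseteq X$, $Y'\subseteq Y$, $O_A'\subseteq O_A$, $O_B'\subseteq O_B$ such that:*

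1. *$|U|+|O_A'|+|O_B'|=\kappa$;*
2. *the matrix of coefficients of the inputs $X'$ in the values on $U\cup O_B'$ is square and invertible;*
3. *the matrix of coefficients of the inputs $Y'$ in the values on $U\cup O_A'$ is square and invertible.*

*Proof.* By Menger's theorem, the delegation graph has $\kappa$ vertex-disjoint start-to-end paths. No arc goes from the $B$-copy to the $A$-copy. So each path runs from $X^A$ to $O_B^A$, or from $O_A^B$ to $Y^B$, or from $X^A$ to $Y^B$ across exactly one bridge.

Let $X',Y',O_A',O_B'$ be the transfers at the ends of these paths. For each bridge $e^A\to f^B$ used, put a probe $u$ at the member receiving $e$ and $f$. Distinct bridges have distinct tails, so $|U|\le|E|$. This gives item 1.

Regard the two determinants as polynomials in $\gamma$. Set $\gamma=1$ on the arcs that the paths use in the $A$-copy. Set $\gamma_{e,u}=1$ whenever $e^A$ is the tail of the bridge of $u$. Set all other coefficients to zero. Since the paths are disjoint, the first matrix becomes a permutation matrix. So its determinant is a nonzero polynomial. The $B$-copy and the heads of the bridges show the same for the second determinant.

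The product of the two determinants is nonzero, and its degree is bounded in terms of $|E|$. Once $|\mathbb F|$ exceeds this degree, the product is nonzero at some point. ∎

### 6.3 A Communication Lower Bound

**Lemma 6.3.** *Alice holds a uniform $(x,x')\in(\mathbb F^n)^r\times(\mathbb F^n)^{r_A}$. Bob holds an independent uniform $(y,y')\in(\mathbb F^n)^r\times(\mathbb F^n)^{r_B}$. After a deterministic protocol, Alice guesses $y'$, Bob guesses $x'$, and the transcript $\pi$ determines a guess $v(\pi)$ for $\sum_{u\le r}Q(x_u+y_u)$. For any set $\Pi$ of transcripts, the probability that $\pi\in\Pi$ and all three guesses are correct is at most*

$$2^{-\lambda}+\sqrt{|\Pi|\,2^{-(r+r_A+r_B)L}}.$$

*Proof.* Let $\mathcal G$ be the event that $\pi\in\Pi$ and the guesses for $x'$ and $y'$ are correct. Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. The probability in question is the average over $\omega\in\mathbb F$ of

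$$\Delta_\omega=\mathbb E\Bigl[\mathbf 1_{\mathcal G}\cdot\chi\Bigl(\omega\bigl(\textstyle\sum_uQ(x_u+y_u)-v(\pi)\bigr)\Bigr)\Bigr].$$

The term $\omega=0$ contributes at most $2^{-\lambda}$. Fix $\omega\ne0$.

The inputs producing $\pi$ form a rectangle $S_\pi\times T_\pi$. For each $(x',y')$, let $S_{\pi,x',y'}$ contain those $x$ for which $(x,x')\in S_\pi$ and Alice guesses $y'$. Let $T_{\pi,x',y'}$ contain those $y$ for which $(y,y')\in T_\pi$ and Bob guesses $x'$. The rectangles $S_{\pi,x',y'}\times T_{\pi,x',y'}$, over $\pi\in\Pi$ and all $(x',y')$, partition $\mathcal G$.

On one such rectangle, the character is the product of a sign depending on $x$, a sign depending on $y$, and $\chi(\omega\sum_u\langle x_u,y_u\rangle)$. The last factor defines a $2^{rL}\times2^{rL}$ sign matrix with orthogonal rows, whose operator norm is $2^{rL/2}$. The sum over the rectangle therefore has absolute value at most

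$$2^{rL/2}\sqrt{|S_{\pi,x',y'}|\,|T_{\pi,x',y'}|}.$$

Now $\sum_{x',y'}|S_{\pi,x',y'}|=|S_\pi|$, and likewise for $T$. Also $\sum_\pi|S_\pi||T_\pi|\le N$, where $N=2^{(2r+r_A+r_B)L}$ is the number of input pairs. Two applications of Cauchy–Schwarz give

$$|\Delta_\omega|\le\frac{2^{rL/2}}{N}\sum_{\pi\in\Pi}\sqrt{|S_\pi||T_\pi|}\le 2^{rL/2}\sqrt{\frac{|\Pi|}{N}}=\sqrt{|\Pi|\,2^{-(r+r_A+r_B)L}}.\qquad∎$$

### 6.4 Proof of Theorem 6.1

Keys, instructions, hashes, and receipts have size polynomial in $\lambda$, independently of $L$. The overhead is thus at most $\delta$ for large $L$. By FHE correctness and induction on steps, each honest $w_e$ opens to its payload. Honest executions pass because $\mathsf{Eval}$ is deterministic. It remains to prove the probability bound. Write $\Lambda=\Lambda(\mathcal C,i)$.

**Step 1: an event that needs no secret keys.** Let $\mathcal B$ be the event that:

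- every output arrives with its reference value;
- every member's receipt arrives with its reference value; and
- machine $i$ handles at most $\Lambda L-4\lambda$ bits before the planner decides.

Honest receivers report hashes of the outputs. So, unless a hash collision occurs, the event in the theorem implies $\mathcal B$.

Change the experiment so that honest parties always send their reference transfers. The two experiments agree until some output is wrong, so $\Pr[\mathcal B]$ is unchanged.

Let the *view* consist of the members' setup messages and the strings $(w_e)_{e\in X\cup Y}$. The coalition can be run from the view. The reference outputs and the members' reference receipts can also be computed from it, by running the members' honest programs. Hence $\mathcal B$ is an efficient test on the view.

**Step 2: replacing the instructions.** We modify the experiment in three stages. After each change, reference values are recomputed from the modified setup.

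First, replace every $I_e$ by an encryption of the blank instruction, in decreasing order of steps. Before the release, $sk_e$ is used only in instructions for later transfers. These are already blank when $I_e$ is replaced, so semantic security applies.

Second, replace $G(s_e)$ by a uniform string for every input $e$. The seed $s_e$ is not given to any member and no longer occurs in any instruction, so pseudorandomness applies. The input strings are now uniform, mutually independent, and independent of the members' setup.

Third, install the code of Lemma 6.2 in the members' instructions. Use the key $\mathsf{raw}$ for each input, and the true key $K_f$ for each transfer $f$ between members. Replace the $I_e$ in increasing order of steps, and then the $I_j$. The instruction in $I_j$ holds the coefficients of the probes at $j$, with zeros for unused indices. Whenever a ciphertext is replaced, its secret key does not yet occur in any instruction. So semantic security applies again.

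There are constantly many changes, so $\Pr[\mathcal B]$ changes negligibly.

In the final experiment, let $z_e$ be the first $L$ bits of $w_e$ for each input $e$, and extend $z$ by the code. By FHE correctness, except with negligible probability, each reference output $w_e$ opens to $z_e$, and the decryptions of the members' reference receipts sum to $\sum_{u\in U}Q(z_u)$.

**Step 3: reduction to two parties.** Let $\mathcal B'$ be the event that the delivered outputs and receipts decrypt in this way, and that machine $i$ obeys the bit bound. Then $\Pr[\mathcal B]\le\Pr[\mathcal B']+\mathrm{negl}(\lambda)$.

Fix all randomness except $(z_e)_{e\in X'}$, which Alice receives, and $(z_e)_{e\in Y'}$, which Bob receives. In particular, all secret keys are now constants known to both. By Lemma 6.2, an invertible affine change of variables on each side gives independent uniform $(x,x')$ and $(y,y')$ with

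$$
\begin{aligned}
z_u&=x_u+y_u&&(u\in U),\\
z_e&=x'_e+\text{a function of Bob's input}&&(e\in O_B'),\\
z_e&=y'_e+\text{a function of Alice's input}&&(e\in O_A').
\end{aligned}
$$

Let the transcript list all packets at machine $i$ before the planner decides, except those coming from honest parties and those accepted as transfers in $O_A$. We show Bob the listed packets that Alice sends to honest parties, so this is a two-party protocol.

Alice knows what was delivered on $O_A$, since only her machine can send it. She opens these strings and derives a guess for $y'$. From his own packets and the transcript, Bob knows what was delivered on $O_B$ and which receipts reached the planner. He derives a guess for $x'$, and appends the $\lambda$-bit sum of the decrypted receipts to the transcript. On $\mathcal B'$, all three guesses are correct.

On $\mathcal B'$, the omitted packets account for at least $(|X|+|O_A|)L$ of Alice's bits. The transcript therefore has at most $\kappa L-3\lambda$ bits. There are fewer than $2^{\kappa L-3\lambda+1}$ such transcripts. Lemma 6.3, with $r+r_A+r_B=\kappa$, gives

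$$\Pr[\mathcal B']\le2^{-\lambda}+2^{(1-3\lambda)/2}.$$

This proves the bound. The statement about usage follows once $L>8\lambda$. ∎

## 7 Round-Robin Posted-Price Mechanism

### 7.1 The Mechanism

We now choose routes for which $\Lambda(\mathcal C,i)=\beta_i$. We also make each validator's workload in a thick market independent of the other validators' types.

The parameters are a base fee $b$, a reward rate $\tau>0$, and integers $M\in[2k+1,m]$, $R\ge1$, and $\bar h\ge1$. Work is divided into at most $\bar h$ *epochs*. Put

$$\mu=M-1,\qquad T=R\mu,\qquad W=qT.$$

We assume that the base fee covers the marginal rewards:

$$\tau\bigl(g_i(x)-g_i(x-1)\bigr)\le b/q\qquad\text{for all }i\text{ and all integers }1\le x\le\bar hW.\tag{3}$$

For $g_i(x)=x$, this says $q\tau\le b$.

> **Round-Robin Posted-Price Mechanism**
>
> **Epochs.** Set $h_i=\min\{\bar h,\lfloor\mathsf{cap}_i/W\rfloor\}$ if $i$ reports $c_i<\tau$, and $h_i=0$ otherwise. Let $V_h=\{i:h_i\ge h\}$. Epoch $h\in[\bar h]$ is *active* if $|V_h|\ge M$.
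>
> **Routes.** In an active epoch, label the validators of $V_h$ by residues modulo $|V_h|$. In step $0$, each receives $T$ transactions from the planner. In step $r=1,\dots,kT$, validator $v$ sends its $\lceil r/k\rceil$-th transaction to validator
> $$v+1+\bigl((r-1)\bmod(|V_h|-1)\bigr).$$
>
> **Allocation.** List these routes epoch by epoch, in a fixed order within each epoch. Assign bids of at least $b$ to successive routes, in a priority order that does not depend on bid amounts and that added bids cannot improve, such as arrival time. Drop unused routes.
>
> **Dissemination.** Run Audited Dissemination on the resulting schedule, and then collect PoA certificates.
>
> **Payments and rewards.** Each finalized transaction pays $b$. If the audit passes and all assigned transactions are finalized, each validator $i$ receives $\tau g_i(\beta_i)$. Otherwise no rewards are paid.

Any $\mu\ge k$ consecutive steps use distinct offsets, so each transaction has $k$ distinct attesters. In a fully used epoch, each participant sends one transfer and receives one in every step $r\ge1$. Its load is $T+2kT=W$.

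### 7.2 The Full Load Is Enforceable

Our condition on the coalition size is

$$
\begin{aligned}
2k(c-1)&\le\mu&&\text{with open origins},\\
4k(c-1)&\le(2k+1-1/R)\,\mu&&\text{with checked origins}.
\end{aligned}\tag{4}
$$

With checked origins, $R=1$ allows $c\le(M+1)/2$. Taking $R=\mu$ allows every integer $c$ with $4k(c-1)<(2k+1)\mu$. So in both networks, (4) can be met for every $c<1+\theta(M-1)$.

**Lemma 7.1.** *Suppose (4) holds and every active epoch is fully used. Then $\Lambda(\mathcal C,i)=\beta_i$ whenever $2\le|\mathcal C|\le c$ and $i\in\mathcal C$.*

*Proof.* Call a transfer at $i$ *loose* if it is not anchored. By (2), it suffices to find vertex-disjoint start-to-end paths, one for each loose transfer. Each path will stay within one epoch, so fix an epoch containing $i$.

Put $S=kT$, $d=c-1$, and $\rho=d/\mu$. Let $I[a,a']$ and $J[a,a']$ count the transfers that $i$ receives from members and sends to members, respectively, in steps $a,\dots,a'$. In any $\mu$ consecutive steps, $i$ has distinct recipients and distinct senders. Since $\mu$ divides $S$, both $I[1,S]$ and $J[1,S]$ are at most $\rho S$. In any window of $x$ steps, each count is at most

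$$d\lfloor x/\mu\rfloor+\min\{d,\ x\bmod\mu\}\le\rho x+d(1-\rho)\le\rho x+\mu/4.\tag{5}$$

**Matching loose transfers to anchored ones.** We seek an injection that maps

- each loose outgoing transfer to an earlier transfer in $X$;
- each loose incoming transfer to any transfer in $X$, or to a later transfer in $O_A$.

We verify Hall's condition. There are two kinds of sets of loose transfers to consider. A set of the first kind contains only outgoing transfers, the latest at step $r$. A set of the second kind contains incoming transfers, the earliest at step $r$.

With open origins, all outgoing transfers are loose. The two kinds of sets satisfy Hall's condition if

$$r\le T+(r-1)-I[1,r-1]\qquad\text{and}\qquad S+I[1,S]\le T+S-I[1,S].$$

Both hold because $I[1,S]\le\rho kT\le T/2$ and $T\ge2$.

With checked origins, put $x=S-r$. It suffices that

$$J[1,r]\le T+(r-1)-I[1,r-1],\tag{6}$$

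$$J[1,S]+I[r,S]\le\bigl(T+S-I[1,S]\bigr)+\bigl(x-J[r+1,S]\bigr).\tag{7}$$

Condition (4) gives $2\rho-1\le(1-1/R)/(2k)$. Hence

$$2\rho y+\mu\le T+y\qquad\text{for }0\le y\le2S.$$

Also $\rho+\mu/2\le\mu$. Using (5),

$$J[1,r]+I[1,r-1]\le2\rho(r-1)+\mu\le T+r-1,$$

which is (6). Similarly, the four counts in (7) sum to at most

$$2\rho S+\rho(2x+1)+\mu/2\le2\rho(S+x)+\mu\le T+S+x,$$

which is (7). So the injection exists.

**Building the paths.** There are at most $2kR\le T$ transfers between $i$ and any other member $j$ in the epoch. Give each of them its own step-$0$ transfer $y\in Y$ from the planner to $j$. For a loose transfer $e$ matched to an anchored transfer $a$, use the following path.

| Loose transfer $e$ | Matched to | Path |
|---|---|---|
| from $i$ to a non-member | $a\in X$ | $a^A\to e^A$ |
| from $i$ to a member | $a\in X$ | $a^A\to e^A\to y^B$ |
| from a member to $i$ | $a\in X$ | $a^A\to e^B\to y^B$ |
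| from a member to $i$ | $a\in O_A$ | $a^B\to e^B\to y^B$ |

The first row occurs only with open origins, where $e\in O_B$. Each row is a start-to-end path in the delegation graph. Different paths use different transfers $a$, $e$, and $y$, so they are vertex-disjoint. ∎

### 7.3 Incentive Compatibility and Throughput

A profile is *thick* if at least $M$ validators have $c_i^*<\tau$ and $\mathsf{cap}_i^*\ge\bar hW$, and at least $m\bar hT$ users have value at least $b$.

**Theorem 7.2.** *Suppose Assumption 3.1 and conditions (3) and (4) hold, and $L$ is a sufficiently large polynomial in $\lambda$. Up to negligible error, and against efficient strategies, the mechanism has the following properties.*

1. *It is budget feasible, individually rational, and UIC at every profile.*
2. *It is $c$-VIC at every thick profile.*
3. *It is 1-VIC at every profile, thick or not, whose capacities are multiples of $W$.*
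4. *At thick profiles, its throughput is within $mT$ transactions of the best allocation that uses only validators with $c_i^*<\tau$ and assigns each at most $\bar hW$ units.*

*Proof.* The mechanism can produce only finitely many schedules, so one choice of $\delta$ and $L$ serves them all. We ignore events of negligible probability throughout. This is legitimate because rewards are bounded. Let $h_i^*$ be the value of $h_i$ under truthful reporting.

**Feasibility and users.** If $N$ transactions are routed, the loads sum to $qN$. By (3), rewards total at most $bN$. Each load is at most $h_iW\le\mathsf{cap}_i$, and only validators reporting $c_i<\tau$ get work. This gives budget feasibility and individual rationality.

The number of listed routes does not depend on the bids. A user's bid amount affects only its eligibility at the fixed price $b$, and fake bids cannot improve its priority. This gives UIC.

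**Coalitions in thick markets.** Under honest play, all $\bar h$ epochs are active and fully used. Validator $i$ then has utility

$$u_i^*=(\tau-c_i^*)\,g_i(h_i^*W)\ge0.$$

Consider any deviation by at most $c$ validators. Honest users alone supply enough eligible bids, so every active epoch is still fully used. Each member $i$ is therefore assigned $hW$ units for some integer $0\le h\le\bar h$.

If no rewards are paid, $i$ has utility at most $0\le u_i^*$. Otherwise the audit passes, and $i$ has usage at least $hW$. For a coalition of two or more, this follows from Theorem 6.1 and Lemma 7.1. A lone validator has only its own machine, which must receive all its inputs and send all its outputs.

If $hW>\mathsf{cap}_i^*$, then $i$ has utility $-\infty$. Otherwise its utility is at most $(\tau-c_i^*)g_i(hW)$, since payments for fake bids are nonnegative. This is at most $0$ when $c_i^*\ge\tau$. When $c_i^*<\tau$ we have $h\le h_i^*$, so it is at most $u_i^*$. No member gains, and hence the coalition does not gain.

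**A single validator in any market.** As above, we need only consider a validator $i$ with $c_i^*<\tau$, and deviations that earn a reward without exceeding its capacity. Its assigned load $\beta$ then satisfies $\beta\le\min\{\mathsf{cap}_i^*,\bar hW\}=h_i^*W$. If $F$ of its fake bids are routed, its utility is at most $(\tau-c_i^*)g_i(\beta)-bF$.

Removing the fake bids shortens the used prefix of the route list by at most $F$ routes. Let $\beta'\le\beta$ be the resulting load. Then $\beta-\beta'\le qF$, so by (3) the utility is at most $(\tau-c_i^*)g_i(\beta')$.

The first $\min\{h_i,h_i^*\}$ epochs are the same as under truthful reporting. If $i$ had work in a later epoch, then $h_i>h_i^*$ and the first $h_i^*$ epochs would be active and fully used. That would give $\beta'>h_i^*W$, a contradiction. So $\beta'$ is at most the truthful load, and the deviation does not gain.

**Throughput.** At a thick profile, the mechanism routes $T\sum_ih_i^*$ transactions. Every route consumes $q$ units. Any allocation in the comparison class therefore routes at most

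$$\frac1q\sum_{i:\,c_i^*<\tau}\min\{\mathsf{cap}_i^*,\bar hW\}\le T\sum_i h_i^*+mT.\qquad∎$$
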